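\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\inqB}{\mathsf{InqB}}
\newcommand{\inqBQ}{\mathsf{InqBQ}}
\newcommand{\ivee}{\mathbin{\vee\mkern-9mu\vee}}
\newcommand{\bigivee}{\mathop{\bigvee\mkern-15mu\bigvee}}
\newcommand{\iexists}{\exists\mkern-6mu\exists}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\M}{\mathcal{M}}
\newcommand{\powset}{\mathcal{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\IN}{\mathtt{in}}
\newcommand{\NOT}{\mathop{\mathtt{not}}}
\newcommand{\AND}{\mathbin{\mathtt{and}}}
\newcommand{\OR}{\mathbin{\mathtt{or}}}

\title{Complexity of definitions with shared subformulas in inquisitive logic: dynamic programming and the tensor}
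\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This paper determines what \emph{inquisitive propositional logic} $\inqB$ can define concisely in a given finite model, when the \emph{size} of a formula is the number of its distinct subformulas.\footnote{This is its size as a circuit, which can be exponentially smaller than its length as a string. Unless stated otherwise, models are finite and any two of their worlds differ on some atom.}
We prove that, up to factors polynomial in the number of worlds, formulas of $\inqB$ are exactly as powerful as \emph{dynamic programming over subsets}.
It follows that the tensor disjunction of dependence logic, which $\inqB$ cannot define uniformly, has a definition of size $\bigO(n^3)$ in each model with $n$ worlds.

Inquisitive logic treats questions alongside statements by evaluating formulas at sets of worlds, called \emph{information states} \cite{Cia22}.
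The states that support a formula form a non-empty downward closed family, called a \emph{proposition}.
Conversely, every proposition of a finite model is defined by a formula, and $\inqB$ has the same expressive power as propositional dependence logic \cite{YV16}.
However, the normal forms behind these facts list states one at a time.
They can be exponential in the number of worlds, and doubly exponential in the number of atoms.

Grilletti and Ciardelli \cite{GC24} proved that model checking for $\inqB$ is $\mathsf{PSPACE}$-complete, continuing work on team logics in \cite{EL12,ELY13}.
Their reduction designs a model together with the formula, and spends two worlds on each Boolean variable.
It shows that small formulas can describe hard computations.
We ask \emph{which} computations they describe when the model is given in advance, so that no world is available as spare memory.

The same question arises for connectives.
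Yang \cite{Yan17} showed that inquisitive disjunction and implication have no uniform definition in propositional dependence logic.
In the other direction, Ciardelli and Barbero \cite{CB19} showed that the tensor $\otimes$ has no uniform definition in $\inqB$; see also \cite{Bar24}.
L\"uck and Vilander \cite{LV19} studied the length of definitions in languages that contain the tensor.
For the cost of removing it, we know of no earlier bound better than that of the normal forms.

Our answer uses \emph{recurrences}: circuits that compute values at a state from values at its substates, as in the algorithm of Bellman, Held and Karp \cite{Bel62,HK62}.
For a model with $n$ worlds we prove the following.
\begin{enumerate}
\item A proposition, or an operation on propositions, with a definition of size $S$ has a recurrence of size $\bigO(nS)$. If it has a recurrence of size $Z$, it has a definition of size $\bigO(nZ+n^2)$ (Theorem \ref{thm:main}).
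\item The tensor has a definition of size $\bigO(n^3)$. Moreover, a formula in $\ell$ atoms that uses tensor and Boolean negation, but is downward closed and holds at the empty state, has an $\inqB$ equivalent only $\bigO(8^\ell)$ times its size (Theorems \ref{thm:tensor} and \ref{thm:team}).
\item A definition of the tensor has size $2^{\Omega(n/d^2)}/n^{\bigO(1)}$ if its arguments lie under at most $d$ implications, and size $2^{\Omega(n)}$ if one argument occurs only positively (Theorems \ref{thm:depth} and \ref{thm:positive}). The smallest definition valid for all arguments in $\ell$ given atoms has size $2^{\Theta(\ell)}$ (Corollary \ref{cor:exact}).
\item Sharing is necessary in the first result: some operation has a definition of size $\bigO(n^2)$, while all its definitions have length $2^{\Omega(n^{1/10})}$ (Theorem \ref{thm:length}).
\end{enumerate}
The lower bounds concern definitions of connectives, not arbitrary translations of formulas.
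For inquisitive first-order logic $\inqBQ$ we exclude all translations: adding the tensor increases its expressive power, even over finite models (Theorem \ref{thm:fo}).

The upper bounds start from a device of \cite{GC24}: an implication acts as Boolean negation at a minimal state that fails its consequent.
We apply it to all states of one cardinality at once, as Berkowitz \cite{Ber82} did with threshold functions in monotone circuits.
For the tensor we then simulate the inclusion--exclusion algorithm of Bj\"orklund, Husfeldt, Kaski and Koivisto \cite{BHKK07}.
The three lower bounds use theorems of Bollob\'as, Nechiporuk and H{\aa}stad, which are stated where they are needed.

Section \ref{sec:prelim} fixes the terminology.
Section \ref{sec:rec} introduces recurrences and uses them for model checking.
Section \ref{sec:def} translates recurrences into $\inqB$ and derives the upper bounds.
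Section \ref{sec:lower} contains the lower bounds, Section \ref{sec:fo} treats $\inqBQ$, and Section \ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{Cia22} for background on inquisitive logic and to \cite{Weg87} for Boolean circuits.

\subsection{Inquisitive propositional logic}

\begin{definition}[Syntax and semantics]
The formulas of $\inqB$ are given by
\[
\phi ::= \bot \mid p \mid \phi\land\phi \mid \phi\ivee\phi \mid \phi\to\phi .
\]
A model $\M=\langle W,V\rangle$ consists of a non-empty set $W$ of worlds and a set $V(p)\subseteq W$ for each atom $p$. Support at a state $s\subseteq W$ is defined by:
\[
\begin{array}{lcl}
s\vDash\bot &\iff& s=\emptyset\\
s\vDash p &\iff& s\subseteq V(p)\\
s\vDash\phi\land\psi &\iff& s\vDash\phi \text{ and } s\vDash\psi\\
s\vDash\phi\ivee\psi &\iff& s\vDash\phi \text{ or } s\vDash\psi\\
s\vDash\phi\to\psi &\iff& \text{every $t\subseteq s$ that supports $\phi$ supports $\psi$.}
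\end{array}
\]
\end{definition}

\noindent
We write $\neg\phi$ for $\phi\to\bot$, $\top$ for $\neg\bot$, and $?\phi$ for $\phi\ivee\neg\phi$.
Formulas without $\ivee$ are \emph{classical}.
Every formula is supported by $\emptyset$ and is \emph{persistent}, that is, its support passes to substates.
So its supporting states form a proposition.

The \emph{extended language} adds the tensor and Boolean negation:
\[
\begin{array}{lcl}
s\vDash\phi\otimes\psi &\iff& s=u\cup v \text{ for some $u\vDash\phi$ and $v\vDash\psi$}\\
s\vDash{\sim}\phi &\iff& s\nvDash\phi .
\end{array}
\]
It contains propositional dependence logic, since the dependence atom $=\!(p_1,\dots,p_m,q)$ is equivalent to $?p_1\land\dots\land{?p_m}\to{?q}$.
By induction, support for a formula of this language depends only on which valuations of its atoms occur in the state (cf.\ \cite{YV17}).
Worlds with the same valuation can therefore be merged.
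Until Section \ref{sec:fo} we fix a model $\M$ with worlds $w_1,\dots,w_n$, any two of which differ on some atom.
The constants in the $\bigO$ notation do not depend on $\M$.

\subsection{Contexts and their size}

\begin{definition}[Contexts]
A \emph{context} $C(X_1,\dots,X_r)$ is a formula of $\inqB$ in which placeholders $X_i$ may occur in the position of atoms.
Given propositions $A_1,\dots,A_r$, it is evaluated with the clause $s\vDash X_i\iff s\in A_i$.
It \emph{defines} an $r$-ary operation $O$ on propositions if, for all arguments, the states supporting it are those in $O(A_1,\dots,A_r)$.
\end{definition}

\noindent
For $r=0$ this is a formula defining a proposition.
The tensor is the operation $A\otimes B=\{u\cup v\mid u\in A,\ v\in B\}$.

The \emph{size} $\size{C}$ is the number of distinct subformulas of $C$, and its \emph{length} is the number of nodes of its parse tree.
Algorithms read and write contexts as graphs with one node for each subformula.
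The \emph{depth} of $C$ is the largest number of implications on a path from the root to a placeholder, and is $0$ if there is no placeholder.
An occurrence of a placeholder is \emph{positive} if it lies in an even number of antecedents, and \emph{negative} otherwise.

\section{Recurrences and model checking}\label{sec:rec}

A dynamic programming algorithm over subsets stores some bits for each set, and computes them from the bits stored for smaller sets.
The next definition makes this precise.

\begin{definition}[Recurrences]
A \emph{recurrence} with arguments $A_1,\dots,A_r$ is a list of gates, one of which is the output.
Each gate $g$ has a value $g(s)\in\{0,1\}$ at each state $s$, and is of one of these kinds:
\begin{itemize}
\item a constant $0$ or $1$;
\item a gate $\IN_w$, with value $1$ iff $w\in s$;
\item a gate $X_i$, with value $1$ iff $s\in A_i$;
\item a Boolean gate $\NOT h$, $h\AND h'$ or $h\OR h'$, where $h,h'$ come earlier in the list;
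\item a \emph{lookup} $h[v]$, where $h$ is any gate of the list and $\emptyset\ne v\subseteq W$. Its value is $h(s\setminus v)$ if $v\subseteq s$, and $0$ otherwise.
\end{itemize}
The \emph{size} of the recurrence is the number of gates, where $h[v]$ counts as $|v|$ gates.
It \emph{computes} $O$ if, for all arguments, the output has value $1$ exactly on $O(A_1,\dots,A_r)$.
\end{definition}

\noindent
The values are well defined, by induction on $|s|$ and then on the position in the list.
We write $h[w]$ for $h[\{w\}]$.
A lookup $h[v]$ is equivalent to $|v|$ nested lookups of single worlds, and we allow it only in order to control depth later.

For example, given a graph on $W$, let $h_w(s)$ say that the subgraph induced by $s$ has a Hamiltonian path ending in $w$.
This holds iff $s=\{w\}$ or $h_{w'}[w](s)=1$ for a neighbour $w'$ of $w$, which is a recurrence of size $\bigO(n^2)$.
Model checking for $\inqB$ has the same shape.

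\begin{proposition}\label{prop:mc}
An operation defined by a context $C$ is computed by a recurrence of size $\bigO(n\size{C})$.
\end{proposition}
\begin{proof}
For each subformula $\theta$ we build a gate $g_\theta$ with $g_\theta(s)=1$ iff $s\vDash\theta$.
For $\bot$ and for atoms we take a conjunction of gates $\NOT\IN_w$.
Placeholders, $\land$ and $\ivee$ need one gate each.
For $\theta=\phi\to\psi$ let
\[
f := (g_\phi\AND\NOT g_\psi)\OR f[w_1]\OR\cdots\OR f[w_n].
\]
By induction on $|s|$, we have $f(s)=1$ iff some $t\subseteq s$ supports $\phi$ but not $\psi$.
So we take $g_\theta:=\NOT f$.
Each subformula costs $\bigO(n)$ gates.
\end{proof}

\noindent
The tensor is harder, because its clause refers to two substates that must fit together.
We handle it by counting, with the method of \cite{BHKK07}.
For $a:\powset(W)\to\mathbb{Z}/2^b\mathbb{Z}$ put
\[
a^+(s):=\sum_{t\subseteq s}a(t),\qquad a^-(s):=\sum_{t\subseteq s}(-1)^{|s\setminus t|}a(t).
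\]

\begin{lemma}\label{lem:sums}
Let $1\le c\le n$. From gates for the $b$ binary digits of $a$, we obtain gates for the digits of $a^+$ and $a^-$ at an additional cost of $\bigO(nb\,2^{n/c})$, with the new lookups nested at most $c$ deep.
\end{lemma}
\begin{proof}
This is Yates's algorithm, carried out in blocks.
Partition $W$ into $B_1,\dots,B_c$, each with at most $\lceil n/c\rceil$ worlds.
For either sign, let $a_0:=a$ and
\[
a_i(s):=\sum_{v\subseteq s\cap B_i}(\pm1)^{|v|}\,a_{i-1}(s\setminus v).
\]
By induction, $a_i(s)$ is the sum of $(\pm1)^{|s\setminus t|}a(t)$ over the $t\subseteq s$ with $s\setminus t\subseteq B_1\cup\dots\cup B_i$. Hence $a_c=a^\pm$.

For each non-empty $v\subseteq B_i$, the digits of $a_{i-1}(s\setminus v)$ are given by $b$ lookups, and these return $0$ when $v\nsubseteq s$.
An addition or subtraction takes $\bigO(b)$ Boolean gates.
So step $i$ costs $\bigO(b|B_i|2^{|B_i|})$.
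\end{proof}

\begin{proposition}\label{prop:cover}
Let $1\le c\le n$. From any gates $f,g$ we obtain a gate that has value $1$ at $s$ iff $s=u\cup v$ for some $u,v$ with $f(u)=g(v)=1$.
The additional cost is $\bigO(n^22^{n/c})$, and the new lookups are nested at most $2c$ deep.
\end{proposition}
\begin{proof}
Take $b=2n$ and consider $(f^+\cdot g^+)^-(s)$.
A pair $u,v\subseteq s$ with $f(u)=g(v)=1$ contributes
\[
\sum_{u\cup v\subseteq t\subseteq s}(-1)^{|s\setminus t|},
\]
which is $1$ if $u\cup v=s$ and $0$ otherwise.
So we obtain the number of suitable pairs modulo $4^n$.
There are at most $3^n$ such pairs, hence one exists iff some digit is non-zero.
The computation consists of three applications of Lemma \ref{lem:sums}, two of them in parallel, and one multiplication with $\bigO(n^2)$ gates.
\end{proof}

\section{Complexity of definitions in $\inqB$}\label{sec:def}

We now prove the converse of Proposition \ref{prop:mc}.
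The obstacle is persistency.
A gate such as a digit of a sum changes its value erratically as the state shrinks, so no formula is equivalent to it.
But the states of a fixed cardinality are pairwise incomparable, and on them persistency imposes no constraint.
We first introduce formulas for moving between cardinalities, then translate every gate once for each cardinality, and finally assemble the translations.

\subsection{Auxiliary formulas}

For each world $w$, choose a conjunction $\lambda_w$ of at most $n-1$ literals that is true only at $w$.
Put
\[
N_w:=\neg\lambda_w,\qquad N_v:=\bigwedge_{w\in v}N_w\quad(v\subseteq W).
\]
Then $s\vDash N_v$ iff $s\cap v=\emptyset$.
Note that any proposition $A$ is defined by $\bigwedge_{s\notin A}\bigivee_{w\in s}N_w$.
So it makes no difference whether the arguments of a context range over propositions or over formulas.

Next, for $0\le k\le n$ and $1\le i\le n$, put
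\[
T_k^0:=\top,\qquad T_0^i:=T_0^{i-1}\land N_{w_i},\qquad
T_k^i:=(T_k^{i-1}\land N_{w_i})\ivee T_{k-1}^{i-1}\quad(k\ge1).
\]
By induction, $T_k^i$ says that the state contains at most $k$ of $w_1,\dots,w_i$.
So $T_k:=T_k^n$ is supported at $s$ iff $|s|\le k$.
The formulas $N_w$ and $T_k$ have $\bigO(n^2)$ subformulas altogether.
The $T_k$ will play the part of the formulas $S_k$ of \cite{GC24}.

\begin{lemma}\label{lem:aux}
Let $\theta$ be a context, $s$ a state and $1\le k\le n$. For all arguments:
\begin{enumerate}
\item[(a)] $s\vDash N_v\to\theta$ iff $s\setminus v\vDash\theta$;
\item[(b)] if $|s|=k$, then $s\vDash\theta\to T_{k-1}$ iff $s\nvDash\theta$;
\item[(c)] $s\vDash(\theta\land T_k)\to T_{k-1}$ iff no $k$-element substate of $s$ supports $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), $s\setminus v$ is the largest substate of $s$ supporting $N_v$, and $\theta$ is persistent.
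For (b), the only substate of $s$ that fails $T_{k-1}$ is $s$.
For (c), the states that support $T_k$ and fail $T_{k-1}$ are those with $k$ elements.
\end{proof}

\subsection{The translation}

Fix a recurrence.
To each gate $g$ and each $1\le k\le n$ we assign a positive translation $g_k^P$ and a negative translation $g_k^N$, by recursion on $k$ and then on the position of $g$.
We abbreviate
\[
I_{v,k}:=\bigwedge_{w\in v}(N_w\to T_{k-1}),\qquad J_v:=\bigivee_{w\in v}N_w .
\]
By Lemma \ref{lem:aux}(b), a $k$-element state $s$ supports $I_{v,k}$ iff $v\subseteq s$. It supports $J_v$ iff $v\nsubseteq s$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
g & g_k^P & g_k^N\\ \hline
0 & \bot & \top\\
1 & \top & \bot\\
\IN_w & N_w\to T_{k-1} & N_w\\
X_i & X_i & X_i\to T_{k-1}\\
\NOT h & h_k^N & h_k^P\\
f\AND h & f_k^P\land h_k^P & f_k^N\ivee h_k^N\\
f\OR h & f_k^P\ivee h_k^P & f_k^N\land h_k^N\\
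h[v],\ |v|<k & I_{v,k}\land(N_v\to h^P_{k-|v|}) & J_v\ivee(N_v\to h^N_{k-|v|})\\
h[v],\ |v|=k,\ h(\emptyset)=1 & I_{v,k} & J_v\\
h[v],\ \text{otherwise} & \bot & \top
\end{array}
\]
The value $h(\emptyset)$ does not depend on the arguments, because every proposition contains $\emptyset$.
It can be computed in one pass through the list.

\begin{lemma}\label{lem:trans}
For all arguments and every state $s$ with $|s|=k\ge1$:
\[
g(s)=1\iff s\vDash g_k^P,\qquad\qquad g(s)=0\iff s\vDash g_k^N .
\]
\end{lemma}
\begin{proof}
We follow the recursion.
\begin{itemize}
\item The rows for constants are correct because $s\ne\emptyset$.
\item The rows for $\IN_w$ and $X_i$ are correct by Lemma \ref{lem:aux}(b).
\item The rows for Boolean gates follow from the induction hypothesis for earlier gates at the same state.
\item Let $g=h[v]$ and $v\nsubseteq s$. Then $g(s)=0$, and $s$ supports $J_v$ but not $I_{v,k}$. So in each of the last three rows, $s$ supports $g_k^N$ but not $g_k^P$.
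\item Let $g=h[v]$ and $v\subseteq s$. Then $g(s)=h(s\setminus v)$, and $s$ supports $I_{v,k}$ but not $J_v$. If $|v|=k$, then $g(s)=h(\emptyset)$ and the last two rows are correct. If $|v|<k$, Lemma \ref{lem:aux}(a) gives $s\vDash g_k^P$ iff $s\setminus v\vDash h^P_{k-|v|}$, and likewise for the negative translation. Since $|s\setminus v|=k-|v|$, the induction hypothesis applies.\qedhere
\end{itemize}
\end{proof}

\subsection{Size of the definitions}

It remains to combine the cardinalities.
This is the only step that needs the computed family to be downward closed.

\begin{theorem}\label{thm:main}
Let $\M$ have $n$ worlds, pairwise distinguished by atoms, and let $O$ be a proposition of $\M$ or an operation on its propositions.
\begin{enumerate}
\item If $O$ is defined by a context of size $S$, it is computed by a recurrence of size $\bigO(nS)$.
\item If $O$ is computed by a recurrence of size $Z$, it is defined by a context of size $\bigO(nZ+n^2)$.
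\end{enumerate}
Both conversions take polynomial time.
\end{theorem}
\begin{proof}
The first claim is Proposition \ref{prop:mc}.
For the second, let $g$ be the output gate and put
\begin{equation}\label{eq:final}
C:=\bigwedge_{k=1}^{n}\big((g_k^N\land T_k)\to T_{k-1}\big).
\end{equation}
By Lemmas \ref{lem:aux}(c) and \ref{lem:trans}, $s\vDash C$ iff $g(t)=1$ for all non-empty $t\subseteq s$.
The states at which $g$ has value $1$ form a proposition, so this is equivalent to $g(s)=1$.

For each $k$, a lookup $h[v]$ contributes $\bigO(|v|)$ new subformulas, and any other gate contributes $\bigO(1)$.
The auxiliary formulas and \eqref{eq:final} contribute $\bigO(n^2)$.
Each gate or subformula in either construction is produced in polynomial time.
\end{proof}

\noindent
Applying the two conversions in turn yields a normal form.
In $\M$, every formula $\phi$ is equivalent to one of size $\bigO(n^2\size{\phi})$ in which all antecedents are classical, except those of the $n$ outermost implications in \eqref{eq:final}.
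We now apply the theorem to the tensor.

\begin{theorem}\label{thm:tensor}
For every $1\le c\le n$, the tensor is defined in $\M$ by a context of depth at most $2c+2$ and size $\bigO(n^32^{n/c})$.
In particular, it has a definition of size $\bigO(n^3)$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:cover} to the gates $X_1,X_2$, and then Theorem \ref{thm:main}.
A path from the root to a placeholder passes one implication of \eqref{eq:final}, one for each of at most $2c$ lookups, and at most one of the form $X_i\to T_{k-1}$.
For the last claim take $c=n$.
\end{proof}

\begin{theorem}\label{thm:team}
Let $\phi$ be a formula of the extended language in $\ell$ atoms that is persistent and supported by $\emptyset$.
Then $\phi$ is equivalent, over all models, to an $\inqB$ formula in the same atoms with $\bigO(8^\ell\size{\phi})$ distinct subformulas.
\end{theorem}
\begin{proof}
It suffices to obtain equivalence in the model whose $n=2^\ell$ worlds are the valuations of the atoms.
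Proceed as in Proposition \ref{prop:mc}, whose proof does not use persistency.
Treat $\sim$ by a $\mathtt{not}$ gate, and $\otimes$ by Proposition \ref{prop:cover} with $c=n$.
This gives a recurrence of size $\bigO(n^2\size{\phi})$ for the states supporting $\phi$.
These form a proposition, so Theorem \ref{thm:main} applies.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The tensor also has the evident definition
\[
\bigivee_{u\subseteq W}\big((N_{W\setminus u}\to X)\land(N_u\to Y)\big),
\]
which has exponential size, but depth $1$ and only positive occurrences of $X$ and $Y$.
We show that a small definition must give up both features.
We then show that Theorem \ref{thm:main} fails for length.

Write $\binom Wk$ for the set of $k$-element states.
For $k\ge1$ and $F\subseteq\binom Wk$, let $A_F$ be the proposition consisting of $F$ and all states with fewer than $k$ elements.
If $G\subseteq\binom WL$ with $L\geq1$, and $|t|=k+L$, then comparing cardinalities gives
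\begin{equation}\label{eq:level}
t\in A_F\otimes A_G\iff t\setminus v\in F\text{ for some $v\in G$ with $v\subseteq t$.}
\end{equation}

\subsection{Depth}

The idea is that the tensor can carry almost $2^n$ bits from one cardinality to a distant one, while a single implication carries only about $2^{n-j}$ bits across a distance $j$.
The next two lemmas express these facts.

\begin{lemma}\label{lem:many}
Let $n=2k+L$ with $k,L\ge1$.
There is $G\subseteq\binom WL$ such that, as $F$ ranges over the subsets of $\binom Wk$, the family $(A_F\otimes A_G)\cap\binom W{k+L}$ takes at least $2^{\binom nk/8}$ values.
\end{lemma}
\begin{proof}
Let $\Delta=\binom{k+L}L$, and put each $L$-element state into $G$ independently with probability $p=1/(4\Delta)$.
Consider the $\binom nk\Delta$ pairs $(u,v)$ of disjoint states with $|u|=k$ and $|v|=L$.
Call such a pair \emph{good} if $v\in G$ and no other member of $G$ is disjoint from $u$ or included in $u\cup v$.
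This excludes fewer than $2\Delta$ other states from $G$, so the pair is good with probability at least $p(1-2\Delta p)=1/(8\Delta)$.

Fix $G$ with at least $\binom nk/8$ good pairs.
Distinct good pairs have distinct first components.
For a good pair, \eqref{eq:level} says that $u\cup v\in A_F\otimes A_G$ iff $u\in F$.
So $F$ can decide these memberships independently.
\end{proof}

\noindent
For $B\subseteq\binom Wa$ and $a+j\le n$, let $B^{\uparrow j}$ be the set of $(a+j)$-element states that include a member of $B$.

\begin{lemma}\label{lem:shadow}
For fixed $a$ and $j$, there are at most $2^{(n+1)2^{n-j}}$ families of the form $B^{\uparrow j}$.
\end{lemma}
\begin{proof}
We use the following theorem of Bollob\'as \cite{Bol65}: if $|P_i|=a$ and $|Q_i|=b$ for $1\le i\le m$, and $P_i\cap Q_l=\emptyset$ exactly when $i=l$, then $m\le\binom{a+b}a$.

Choose $B$ minimal with a given $B^{\uparrow j}$.
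Then each $t\in B$ lies in some $(a+j)$-element state $s_t$ that includes no other member of $B$.
The theorem, applied to the pairs $(t,W\setminus s_t)$, gives $|B|\le\binom{n-j}a\le2^{n-j}$.
There are at most $(2^n+1)^{2^{n-j}}$ families $B$ of this cardinality or less.
\end{proof}

\begin{theorem}\label{thm:depth}
Let $d\ge1$. A context of depth at most $d$ that defines the tensor in $\M$ has size at least
\[
\frac{2^{n/(16d^2)}}{12(n+1)^3}.
\]
\end{theorem}
\begin{proof}
Let $C(X,Y)$ be such a context, of size $S$, and let $j=\lfloor n/(8d^2)\rfloor$.
If $j=0$ the bound is trivial.
Otherwise choose $L\in\{dj,dj+1\}$ with $n-L$ even, and let $k=(n-L)/2$.
Then $L\le2dj\le n/4$ and $L^2/n\le j/2$.
Interpret $Y$ as $A_G$, for $G$ as in Lemma \ref{lem:many}, and $X$ as $A_F$ for a varying $F\subseteq\binom Wk$.

For a subformula $\theta=\phi\to\psi$ and $0\le a\le n-j$, let $B_{\theta,a}$ be the set of $a$-element states that support $\phi$ but not $\psi$.
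The \emph{record} of $F$ is the list of all the families $B_{\theta,a}^{\uparrow j}$.
We claim that, for a subformula $\theta$ of depth at most $e$, the record determines whether $s\vDash\theta$ for every $s$ with $|s|>k+e(j-1)$.
The proof is by induction on $\theta$.
\begin{itemize}
\item If $X$ does not occur in $\theta$, support does not depend on $F$. If $\theta=X$, no such $s$ supports $\theta$. The cases of $\land$ and $\ivee$ are immediate.
\item Let $\theta=\phi\to\psi$ contain $X$, so that $\phi$ and $\psi$ have depth at most $e-1$. We must decide whether some $t\subseteq s$ supports $\phi$ but not $\psi$. For $a\le|s|-j$, there is such a $t$ with $a$ elements iff $s$ includes a member of $B_{\theta,a}^{\uparrow j}$. All remaining $t\subseteq s$ satisfy $|t|>k+(e-1)(j-1)$, so the induction hypothesis covers them.
\end{itemize}
Since $L>d(j-1)$, the record determines $(A_F\otimes A_G)\cap\binom W{k+L}$.
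A record has at most $Sn$ entries, so Lemmas \ref{lem:many} and \ref{lem:shadow} give
\[
Sn(n+1)2^{n-j}\ge\tfrac18\tbinom nk .
\]
The standard estimates $\binom nk\ge2^{nH(k/n)}/(n+1)$ and $H(x)\ge4x(1-x)$ for the binary entropy $H$ yield
\[
\tbinom nk\ge2^{n-L^2/n}/(n+1)\ge2^{n-j/2}/(n+1).
\]
Thus $S\ge2^{j/2}/(8(n+1)^3)$, and the bound follows from $j>n/(8d^2)-1$.
\end{proof}

\noindent
So definitions of polynomial size need depth $\Omega(\sqrt{n/\log n})$, and by Theorem \ref{thm:tensor} depth $\bigO(n/\log n)$ suffices.
We also obtain a quantitative form of the undefinability theorem of \cite{CB19}.

\begin{corollary}\label{cor:exact}
The least size of a context $C$ such that $C(\phi,\psi)$ is equivalent to $\phi\otimes\psi$ for all $\inqB$ formulas $\phi,\psi$ in $\ell$ given atoms is $2^{\Theta(\ell)}$.
\end{corollary}
\begin{proof}
Use the model of all $n=2^\ell$ valuations.
Theorem \ref{thm:tensor} gives the upper bound $\bigO(8^\ell)$.
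A context of size $S$ has depth at most $S$.
If $S\le n$, Theorem \ref{thm:depth} thus gives $2^{n/(16S^2)}\le12(n+1)^4$.
Hence in any case $S=\Omega(2^{\ell/2}/\sqrt\ell)$.
\end{proof}

\subsection{Polarity}

The tensor is monotone in its arguments, yet our small definition subtracts numbers and uses its arguments negatively.
This is unavoidable at any depth.

\begin{theorem}\label{thm:positive}
A context $C(X,Y)$ that defines the tensor in $\M$, and in which $X$ occurs only positively, has size $2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
We use Nechiporuk's theorem (\cite{Nec69}; see \cite[Ch.~6]{Weg87}).
If a Boolean matrix $E$ has no $2\times2$ submatrix of ones, then a monotone circuit with binary gates that computes all the sums $y_t=\bigvee_{u:E_{tu}=1}x_u$ has at least as many gates as the number of ones of $E$ minus its number of rows.

Let $n\ge64$ and $L=\lfloor n/64\rfloor$, and identify states with $0$--$1$ vectors in $\mathbb{Z}^n$.
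Take a maximal $G\subseteq\binom WL$ in which $v_1+v_2=v_3+v_4$ implies $\{v_1,v_2\}=\{v_3,v_4\}$.
For $0$--$1$ vectors, $2z=v_1+v_2$ forces $z=v_1=v_2$.
So by maximality every $z\in\binom WL$ equals $v_1+v_2-v_3$ for some $v_1,v_2,v_3\in G$.
Hence $|G|^3\ge\binom nL\ge64^L$, that is, $|G|\ge4^L$.

There are thus at least $4^L(2^{n-L}-1)\ge2^{n+L-1}$ disjoint pairs $(u,v)$ with $u\neq\emptyset$ and $v\in G$.
Fix $k\ge1$ such that at least $2^{n+L-1}/n$ of them have $|u|=k$.
For $|t|=k+L$ and $|u|=k$, let $E_{tu}=1$ iff $t-u\in G$.
If rows $t,t'$ and columns $u,u'$ carry four ones, then
\[
(t-u)+(t'-u')=(t-u')+(t'-u)
\]
forces $u=u'$ or $t=t'$.
So the sums of $E$ need at least $2^{n+L-1}/n-2^n$ gates.

Now interpret $Y$ as $A_G$ and $X$ as $A_F$, where $F\subseteq\binom Wk$ is given by bits $x_u$.
Within each subformula of $C$ that contains $X$, the occurrences of $X$ are all positive or all negative.
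In the first case we compute, for every $s$, the bit $\theta(s)$ saying that $s\vDash\theta$. In the second case we compute its complement.
Subformulas without $X$ give constants.
For $\theta=\phi\to\psi$ we use
\begin{equation}\label{eq:imp}
\theta(s)=\big(\overline{\phi(s)}\lor\psi(s)\big)\land\bigwedge_{w\in s}\theta(s\setminus\{w\})
\end{equation}
or its De Morgan dual. The cases of $\land$ and $\ivee$ need one gate.
This is a monotone circuit with at most $(n+1)2^n\size{C}$ gates, and by \eqref{eq:level} it computes the sums of $E$.
Therefore $\size{C}\ge2^{L-1}/(n(n+1))-1$.
\end{proof}

\subsection{Length}

Let $\mathrm{Par}(A)$ be $\powset(W)$ if $A$ contains an even number of states, and $\powset(W)\setminus\{W\}$ otherwise.

\begin{theorem}\label{thm:length}
The operation $\mathrm{Par}$ has a recurrence of size $\bigO(n)$ and a definition of size $\bigO(n^2)$.
For large $n$, every context that defines it in $\M$ has length greater than $2^{\lfloor n^{1/10}\rfloor}$.
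\end{theorem}
\begin{proof}
The upper bounds follow from Lemma \ref{lem:sums}, with $b=1$ and $c=n$, and Theorem \ref{thm:main}.
For the lower bound we use H{\aa}stad's theorem \cite{Has86}.
There are absolute constants $\gamma,m_0>0$ such that, for $D\ge2$ and $m>m_0^D$, an unbounded fan-in AND/OR circuit of depth $D$ over literals that computes the parity of $m$ bits has at least $2^{\gamma m^{1/D}}$ gates.

Let $j=\lfloor n^{1/10}\rfloor$, and suppose that $C(X)$ defines $\mathrm{Par}$ and has length $S\le2^j$.
Interpret $X$ as $A_F$, where $F\subseteq\binom W{n-j}$ is given by $m=\binom nj$ input bits.
For a node $\theta$ of the parse tree, let $\theta(s)$ again be the support bit.
Then $C(W)$ is the parity of the inputs or its complement, and $\theta(s)$ is constant when $|s|<n-j$.
For $|s|\ge n-j$, assign to $\theta(s)$ the \emph{grade}
\[
\lfloor\log_2(\text{number of leaves below }\theta)\rfloor+|s|-(n-j)\ \in\ \{0,\dots,2j\}.
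\]

To evaluate $\theta(s)$, walk down from $\theta$, always entering a child with at least as many leaves as its sibling.
At an implication $\eta$, first test the bits $\eta(s\setminus\{w\})$ for $w\in s$. If one of them is $0$, then $\eta(s)=0$.
Next, at any binary node $\eta$, test the bit at $s$ of the child that the walk does not enter.
By \eqref{eq:imp} and the clauses for $\land$ and $\ivee$, one outcome decides $\eta(s)$, and the other makes it equal to the bit of the next node or to its complement.
At the leaf, test its bit.

Thus $\theta(s)$ is given by a decision list with at most $(n+1)S$ tests.
Each test is a constant, an input, or a bit of smaller grade, because a child that is not entered has at most half the leaves of $\theta$.
A decision list and its complement are both disjunctions of conjunctions of tests and negated tests, with at most one conjunction for each exit from the list.
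There are at most $S(n+1)^j$ graded bits.
So parity has a circuit of depth $2(2j+1)\le5j$ with $2^{\bigO(j\log n)}$ gates.
But $m^{1/(5j)}\ge(n/j)^{1/5}\ge n^{9/50}$, which contradicts H{\aa}stad's theorem for large $n$.
\end{proof}

\section{The tensor in $\inqBQ$}\label{sec:fo}

A first-order sentence has a fixed number of implications, so Theorem \ref{thm:depth} suggests that the tensor cannot be eliminated in $\inqBQ$.
We prove this directly, by a back-and-forth argument in the spirit of \cite{GC23}.

We need only identity and one unary predicate $P$.
A model has a set of worlds, a domain $D$, and an extension $P_w\subseteq D$ for each world $w$.
For $a,b\in D$, a state $s$ supports $Pa$ iff $a\in P_w$ for all $w\in s$.
It supports $a=b$ iff $s=\emptyset$ or $a$ and $b$ are equal.
It supports $\forall x\,\phi(x)$, respectively $\iexists x\,\phi(x)$, iff it supports $\phi(a)$ for all, respectively some, $a\in D$.
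The connectives are interpreted as before.

Take $D=\mathbb{N}$, let the worlds be the two-element subsets of $\mathbb{N}$, and put $P_w=w$.
States are then graphs. The sentence
\[
\mu:=\forall x\,(Px\to\forall y\,{?Py})
\]
is supported exactly by the matchings.
So a cycle supports $\mu\otimes\mu$ iff its length is even.

A \emph{configuration} $(s,\bar a)$ is a finite set of edges of maximum degree at most $2$, together with a tuple of \emph{marked} individuals.
Its \emph{components} are the connected components that contain an edge.
Configurations that differ by a permutation of $\mathbb{N}$ are \emph{isomorphic}, and they support the same formulas.
A \emph{thread} is a path in $s$ without marked vertices.
An \emph{$N$-extension} subdivides an edge of a thread of $N$ edges by a new unmarked vertex.
Up to isomorphism, it does not matter which edge of the thread is chosen.
Call $\phi(\bar x)$ \emph{$N$-stable} if a configuration and its $N$-extensions always agree on $\phi(\bar a)$.
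This implies $N'$-stability for all $N'\ge N$, and we always take $N\ge2$.

\begin{lemma}\label{lem:dickson}
If $\psi(\bar x)$ is $N$-stable, there is $K$ such that every configuration that fails $\psi$ has a subgraph with at most $K$ components that fails $\psi$.
\end{lemma}
\begin{proof}
Otherwise there are configurations with arbitrarily many components that fail $\psi$, but support it as soon as any component is deleted.
By stability, both properties survive if we undo $N$-extensions until no thread has $N+1$ edges.
The components then have size bounded in terms of $N$ and the length of $\bar x$.

So there are finitely many isomorphism types of unmarked components, and finitely many types for the rest of the configuration.
Pass to an infinite sequence in which the latter type is constant and the number of components strictly increases.
Count the unmarked components of each type.
By Dickson's lemma, an infinite sequence in $\mathbb{N}^r$ has a term that is coordinatewise at most a later term.
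Hence one configuration is isomorphic to the result of deleting at least one component from another, a contradiction.
\end{proof}

\begin{lemma}\label{lem:stable}
Every formula of $\inqBQ$ in this signature is $N$-stable for some $N$.
\end{lemma}
\begin{proof}
We use induction on the formula.
\begin{itemize}
\item \textbf{Atoms, $\bot$, $\land$ and $\ivee$.}
A graph with a thread of two edges supports neither $\bot$ nor $Pa$ for a marked $a$, and it supports $a=b$ iff $a$ and $b$ are equal.
So these formulas are $2$-stable.
For $\land$ and $\ivee$ take the larger of the two bounds.

\item \textbf{Quantifiers.}
Let $\psi(\bar x,y)$ be $N$-stable, and let $(s',\bar a)$ be a $(2N+2)$-extension of $(s,\bar a)$.
The thread of $s$ includes two vertex-disjoint threads of $N$ edges, and any $b\in\mathbb{N}$ avoids one of them.
Subdividing there gives an $N$-extension of $(s,\bar a,b)$ that is isomorphic to $(s',\bar a,b')$ for some $b'$.
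Conversely, the thread of $s'$ includes two vertex-disjoint threads of $N+1$ edges, and any $b'$ avoids one of them.
Shortening that one gives a configuration isomorphic to $(s,\bar a,b)$ for some $b$.
So $\forall y\,\psi$ and $\iexists y\,\psi$ are $(2N+2)$-stable.

\item \textbf{Implication.}
Let $\phi,\psi$ be $N$-stable, take $K$ from Lemma \ref{lem:dickson} for $\psi$, and put $N'=(K+3)(N+1)$.
Suppose that $s'$ arises from $s$ by replacing a thread $\tau$ with a thread $\tau'$ between the same endpoints, both having at least $N'$ edges.
By symmetry, it suffices to turn any $t\subseteq s$ that supports $\phi$ and fails $\psi$ into such a subgraph of $s'$.

If $t$ includes $\tau$, we replace $\tau$ by $\tau'$ and use stability.
Otherwise, by Lemma \ref{lem:dickson} and the persistency of $\phi$, we may assume that $t$ has at most $K$ components.
Then $t\cap\tau$ consists of at most $K+2$ maximal runs of consecutive edges.
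By stability we may shorten each run to at most $N$ edges.

Place the shortened runs along $\tau'$ in the same order, separated by gaps, so that a run touches an endpoint exactly when it did before.
Keep $t$ unchanged outside $\tau$.
There is enough room by the choice of $N'$.
Any surplus edges can be left in a gap, and there is a gap because $t$ omits an edge of $\tau$.
The resulting subgraph of $s'$ is isomorphic to the shortened $t$ by a permutation fixing $\bar a$.
So $\phi\to\psi$ is $N'$-stable.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:fo}
No $\inqBQ$ sentence with $P$ and identity is equivalent to $\mu\otimes\mu$, even over models with finitely many worlds and individuals.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:stable}, any such sentence agrees on all sufficiently long cycles, whereas $\mu\otimes\mu$ does not.
To make the models finite, keep only the worlds of the cycle, its vertices, and $q$ further individuals, where $q$ is the quantifier rank of the sentence.
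Unmarked individuals outside the cycle are interchangeable, and one of them is available whenever a quantifier is evaluated.
So this restriction does not change support.
\end{proof}

\section{Conclusions}\label{sec:concl}

In a given finite model, and with shared subformulas, $\inqB$ defines in polynomial size exactly the propositions and operations that have recurrences of polynomial size.
These include the tensor, although its small definitions must be deep and must use both arguments negatively.
In the first-order language the tensor cannot be eliminated.

Three questions remain open.
First, does the tensor have definitions of \emph{length} polynomial in the number of worlds?
Theorem \ref{thm:length} shows that sharing matters for some operations, but its proof does not apply to the tensor.
Second, for depth $d$ our bounds on the size of its definitions have exponents of order $n/d^2$ and $n/d$, and we do not know the true order.
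Third, can a translation that rewrites whole formulas, instead of defining each connective by a context, avoid the exponential factor in Theorem \ref{thm:team}?

\end{document}
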